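# Limits of Adaptive Inference Attacks in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction phase of vertical federated learning is studied, in which an active party receives confidence scores that depend on the $d$ features of a passive party. The model is an arbitrary polynomial of degree $r$ in these features, logistic regression being the case $r=1$. The adversary obtains $m$ model outputs with infinite precision in $q$ rounds, and may choose all the model parameters anew after each round. It is shown that if the features are perturbed once by uniform noise of amplitude $\sigma$, which may be polynomially small, then the maximal leakage is at most $rm[\ln(d^2/\sigma)+(4q+22)\ln(8rm)]$ nats. Nothing is assumed about the distribution of the features. An explicit attack shows that this order is optimal for a bounded number of rounds and large $d$. No such bound holds for any continuous non-polynomial activation function. Even without noise, improving on the blind estimate by a constant in the worst case requires $\Omega(\sqrt{d/(r\ln d)})$ adaptive queries, whereas $\lceil\log_2 d\rceil+1$ adaptive continuous measurements are known to recover the features. The proof rests on an analogue, for volumes, of Warning's theorem on equations over finite fields.

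## I. Introduction

In vertical federated learning (VFL), two parties hold different features of the same individuals. The *active* party, which owns the labels, receives the confidence scores of the joint model. It may use them to reconstruct the features of the *passive* party [2], [3].

For logistic regression, Rassouli, Varasteh and Gündüz [1] observe that the scores confine these features to a slice of $[0,1]^d$. They design attacks that approximate the Chebyshev center of this slice, compute the error of two linear attacks, and propose defenses that are evaluated against specific attacks. This leaves open the question that matters most to the passive party: how much can *any* attack learn?

Three things make the question difficult.

1. The model may be nonlinear. Factorization machines are polynomial, and so are the networks commonly evaluated under homomorphic encryption [4].
2. A score is a real number, and a well-chosen model can pack many features into its digits.
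3. The active party can request the same record again, after changing its own inputs in the light of the earlier scores.

The existing converse results do not cover this situation. The Fisher information bounds of Maeng et al. [5] apply to all attacks, but require output noise calibrated to the Jacobian of the model. The analog compression theory of Wu and Verdú [6] concerns lossless recovery from a non-adaptive encoder. Kosov and Zhukova [7] obtain dimension-free regularity estimates for the image of a log-concave measure under a single nondegenerate polynomial map.

Yomdin's quantitative Sard theorem [8] limits the number of values near which a polynomial can be almost flat. Its constants, however, are exponential in $d$ [9], so that it yields nothing below $d$ nats here. Moreover, adaptivity can be very powerful. Krieg, Novak and Ullrich [10] recover any vector of $\mathbb R^d$, to any precision, from $\lceil\log_2d\rceil+1$ adaptive continuous measurements, and ask what happens for smaller classes of measurements.

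The contributions of this paper are the following.

- Theorem 1 bounds the maximal leakage of every adaptive attack on polynomial models, when the features carry a very small one-time perturbation. The bound is logarithmic in $d$ and $1/\sigma$. It does not depend on the model parameters or on the precision of the scores.
- Corollaries 1 and 2 give lower bounds on the reconstruction error, with and without the perturbation. In particular, the blind estimate $\frac12\mathbf 1$ of [1] is asymptotically optimal in the worst case as long as $qrm\ln d=o(d)$.
- Theorem 2 gives a one-round attack that matches the bound, up to a constant factor, when $q$ is bounded and $d$ is large. Proposition 4 shows that the restriction to polynomial models is necessary.

Whether the dependence on $q$ can be removed is not settled here.

Sections II and III describe the model and the problem, and Section IV collects the tools. The main theorem is proved in Section V. Its consequences are given in Section VI, and the matching attacks in Section VII. Section VIII concludes.

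**Notation.** Information is measured in nats, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$ when convenient. The conjugate transpose of $\mathbf A$ is $\mathbf A^*$, and the complex Jacobian matrix of a polynomial map $F$ is $F'$. A map *of degree $r$* has components that are polynomials with real coefficients and total degree at most $r$. The floor function acts coordinatewise, and $d_{\rm TV}$ is the total variation distance.

## II. System model

### A. Polynomial models

The active and passive parties hold $\mathbf Y$ and $\mathbf X\in[0,1]^d$, respectively. The confidence scores of the $k$ classes are the softmax of $k$ logits. Each logit is a polynomial of degree at most $r\ge1$ in $\mathbf X$, and an arbitrary function of $\mathbf Y$.

The scores determine, and are determined by, $k-1$ differences of logits. Hence, one prediction reveals the values of $k-1$ polynomials at $\mathbf X$. The same description covers a split model in which the passive party sends a polynomial embedding to an arbitrary top model.

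### B. The adversary

The active party, also called the adversary, is allowed to choose the polynomials freely.

**Definition 1.** Let $m_1,\dots,m_q$ be positive integers with sum $m$. In round $j\in[q]$, a *strategy* selects a map $f_j:\mathbb R^d\to\mathbb R^{m_j}$ of degree $r$, whose coefficients are Borel functions of the earlier answers. It then receives the exact value of $f_j$ at the stored feature vector. The list $\mathbf T\in\mathbb R^m$ of all answers is the *transcript*. An *attack* is a strategy followed by a Borel estimator $\hat{\mathbf X}=\hat{\mathbf X}(\mathbf T)$.

The white-box setting of [1] corresponds to $r=q=1$ and $m=k-1$.

### C. Privacy-preserving scheme (PPS)

Fix $0<\sigma\le\frac12$. Under the PPS, the passive party draws $\mathbf N$ uniformly from $[-\sigma,\sigma]^d$, independently of everything else. This is done *once per record*, and $\mathbf X+\mathbf N$ is used in all the predictions for that record. No noise is added to the scores.

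## III. Problem statement

Fix a strategy, and let $P_{\mathbf x}$ be the law of the transcript when the stored vector is $\mathbf x+\mathbf N$.

**Definition 2.** The *maximal leakage* [11] of the strategy is
$$\mathcal L\triangleq\ln\sup\sum_{a=1}^M P_{\mathbf x_a}(\mathcal B_a),\tag{1}$$
where the supremum is over all $M$, all $\mathbf x_1,\dots,\mathbf x_M\in[0,1]^d$, and all Borel partitions $\mathcal B_1,\dots,\mathcal B_M$ of $\mathbb R^m$.

The supremum in (1) is the total mass of the least measure that dominates every $P_{\mathbf x}$. Therefore, when it is finite, there is a probability measure $Q$ such that
$$P_{\mathbf x}\le e^{\mathcal L}Q\qquad\text{for all }\mathbf x\in[0,1]^d.\tag{2}$$

As in [1], reconstruction is evaluated by $\mathrm{MSE}=\frac1d\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2$. The adversary's own features and random coins are handled by conditioning on them. Accordingly, the law of $\mathbf X$ always means its law given this side information.

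The goal is to bound $\mathcal L$ uniformly over all strategies. Throughout, we write
$$n\triangleq rm.$$

## IV. Preliminaries

Two classical facts of algebraic geometry are used [12].

- **(F1)** A system of $\ell$ polynomial equations of degree at most $\Delta$ in $\ell$ unknowns has at most $\Delta^\ell$ solutions at which its Jacobian matrix is invertible (Bézout).
- **(F2)** Any $n$ homogeneous forms of given positive degrees in $n+1$ variables have a common zero $\mathbf v\in\mathbb C^{n+1}\setminus\{\mathbf 0\}$. Unless their coefficients lie in a certain proper algebraic set, every such zero is *simple*, i.e., the Jacobian matrix has rank $n$ there (Bertini).

The real points of the exceptional set in (F2) form a null set. At a simple zero, Euler's identity shows that the kernel of the Jacobian matrix is spanned by $\mathbf v$. Hence, if $v_l\ne0$, the Jacobian matrix with respect to the other $n$ variables is invertible.

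**Lemma 1.** Let $\mathbf E$ be a complex matrix with $p$ columns. Then $\sqrt{\det(\mathbf E^*\mathbf E)}$ is at most the $p$-dimensional volume of the real parallelepiped spanned by these columns. Moreover, if $\mathbf{AE}$ is a $p\times p$ matrix, then
$$|\det(\mathbf{AE})|^2\le\det(\mathbf{AA}^*)\det(\mathbf E^*\mathbf E).$$

*Proof.* Let $\mathbf M=\mathbf E^*\mathbf E$. The squared volume is $\det\frac12(\mathbf M+\overline{\mathbf M})$. This is at least $\det\mathbf M$, since $\det^{1/p}$ is concave on positive semidefinite matrices. The second claim follows from the Cauchy–Binet formula and the Cauchy–Schwarz inequality. ∎

A Borel set $\Sigma\subset\mathbb R^\ell$ is called *$(p,\Delta)$-regular* if there are $\ell-p$ real polynomials of degree at most $\Delta$ that vanish on $\Sigma$ and have linearly independent gradients at each of its points. Such a set lies in a $p$-dimensional manifold. For a smooth map $\Theta$, let $d\mathrm{vol}_\Theta$ be the $p$-dimensional volume element pulled back to this manifold by $\Theta$. It assigns to $p$ tangent vectors the volume of the parallelepiped spanned by their images.

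**Lemma 2.** Let $\Sigma\subset\mathbb R^\ell$ be $(p,\Delta)$-regular, and let $\Theta:\mathbb R^\ell\to\mathbb R^b$ be of degree $\Delta$. For every $\lambda>0$,
$$\int_\Sigma e^{-\lambda\|\Theta\|^2}d\mathrm{vol}_\Theta\le2^b\Delta^\ell(\pi/\lambda)^{p/2}.$$

*Proof.* For $\mathcal S\subset[b]$ with $|\mathcal S|=p$, let $\Theta_{\mathcal S}$ consist of the corresponding components of $\Theta$. By Cauchy–Binet, $d\mathrm{vol}_\Theta\le\sum_{\mathcal S}d\mathrm{vol}_{\Theta_{\mathcal S}}$.

By (F1), each value of $\Theta_{\mathcal S}$ is taken at no more than $\Delta^\ell$ points of $\Sigma$ at which $d\mathrm{vol}_{\Theta_{\mathcal S}}\neq0$. The area formula therefore gives
$$\int_\Sigma e^{-\lambda\|\Theta_{\mathcal S}\|^2}d\mathrm{vol}_{\Theta_{\mathcal S}}\le\Delta^\ell(\pi/\lambda)^{p/2}.$$
It remains to use $\|\Theta\|\ge\|\Theta_{\mathcal S}\|$ and to sum over the at most $2^b$ sets $\mathcal S$. ∎

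## V. White-box setting with adaptive queries

The argument has three steps. First, exact answers are replaced by integer answers, so that a strategy partitions the feature space into cells. Second, each cell is given a weight, computed on a random complex affine subspace of dimension at most $n$. The total weight is shown to grow in each round by a factor that does not depend on $d$. Third, the probability of a cell is bounded by its weight, simultaneously for all $\mathbf x$.

### A. Reduction to integer answers

A *digital strategy* is defined as in Definition 1, except that its polynomials have rational coefficients and it receives $\lfloor f_j\rfloor$ instead of $f_j$. The coefficients may be arbitrarily large, so there is no limit on the precision.

All stored vectors lie in $\mathcal K=[-1,2]^d$, on which a digital strategy is a finite tree. Hence, there are only countably many digital strategies with outputs in $[M]$.

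**Lemma 3.** Let $\mu$ be a probability measure on $\mathcal K$. Let $\chi:\mathcal K\to[M]$ be Borel, and $\mu$-almost everywhere equal to a Borel function of the transcript of a strategy. For every $\epsilon>0$, there is a digital strategy, with the same $r,m_1,\dots,m_q$, whose output differs from $\chi$ with $\mu$-probability less than $\epsilon$.

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $f$ be the first query. Disintegrate $\mu=\int\mu_{\mathbf y}\,\nu(d\mathbf y)$, where $\nu$ is the law of $f$, and $\mu_{\mathbf y}$ is carried by $\{f=\mathbf y\}$ for $\nu$-almost every $\mathbf y$.

Enumerate the digital strategies for the remaining rounds. By induction, for almost every $\mathbf y$, one of them differs from $\chi$ with $\mu_{\mathbf y}$-probability less than $\epsilon/3$. The least index $\kappa(\mathbf y)$ of such a strategy is a measurable function of $\mathbf y$.

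The dyadic cubes generate the Borel sets. Thus, for large $s$, the index $\kappa(\mathbf y)$ agrees with a function $\tilde\kappa(\lfloor2^s\mathbf y\rfloor)$ outside a set of $\nu$-measure less than $\epsilon/3$.

Finally, approximate each component of $2^sf$ from above, uniformly on $\mathcal K$, by polynomials of degree at most $r$ with rational coefficients. Since the floor function is right-continuous, some such approximation $\tilde f$ satisfies
$$\mu\{\lfloor\tilde f\rfloor\ne\lfloor2^sf\rfloor\}<\epsilon/3.$$
The required strategy queries $\tilde f$ and continues with strategy number $\tilde\kappa(\lfloor\tilde f\rfloor)$. ∎

### B. The cost of one round

For a polynomial map $F$ on $\mathbb C^n$ and $\alpha\ge0$, define
$$\mathbf H_F(\mathbf z)\triangleq\mathbf I_n+F'(\mathbf z)^*F'(\mathbf z),\qquad
\Psi_\alpha(F)\triangleq\sup_{\mathbf z\in\mathbb C^n}\frac{e^{-\alpha(\|\mathbf z\|^2+\|F(\mathbf z)\|^2)}}{\sqrt{\det\mathbf H_F(\mathbf z)}}.\tag{3}$$
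The map with no components has $\Psi_\alpha=1$. The ratio in (3) is at most $e^{-\alpha\|\mathbf z\|^2}$. Hence, for $\alpha>0$, the supremum is attained and is continuous in the coefficients of $F$.

The next proposition is a weighted form of the quantitative Sard theorem. The idea of selecting an extremal point for each value, and bounding the volume of the selection, is taken from that theory [8], [9].

**Proposition 1.** Let $F$ and $f$ be maps of degree $r$ on $\mathbb C^n$ with at most $m$ components in total, of which $p\ge1$ belong to $f$. For $\alpha\ge0$ and $\lambda\ge1/n$,
$$\int_{\mathbb R^p}\Psi_{\alpha+\lambda}(F,f-\mathbf y)\,d\mathbf y\le(8n)^{4n}\,\Psi_\alpha(F).\tag{4}$$

*Proof.* For $(\mathbf z,\mathbf y)\in\mathbb C^n\times\mathbb R^p$, set
$$\Theta=(\mathbf z,F(\mathbf z),f(\mathbf z)-\mathbf y),\qquad G=\det\mathbf H_{(F,f)}(\mathbf z),\qquad\phi=e^{-(\alpha+\lambda)\|\Theta\|^2}G^{-1/2}.$$
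Since $\det(\mathbf I+\mathbf B^*\mathbf B)=\det(\mathbf I+\mathbf{BB}^*)$, the function $G\ge1$ is a real polynomial of degree at most $2(r-1)m$ on $\mathbb R^{2n}$.

Consider the real gradient $\nabla_{\mathbf z}\ln\phi$ as a map from $\mathbb R^{2n+p}$ to $\mathbb R^{2n}$. By Sard's theorem, almost every $\boldsymbol\theta$ is a regular value of this map. Fix one, and let
$$\Sigma=\{(\mathbf z,\mathbf y):\nabla_{\mathbf z}\ln\phi=\boldsymbol\theta\}.$$
After multiplication by $G$, these equations are polynomial, of degree at most $2(r-1)m+2r\le4n$. Thus, $\Sigma$ is $(p,4n)$-regular.

For every $\mathbf y$, the function $\phi\,e^{-\langle\boldsymbol\theta,\mathbf z\rangle}$ attains its maximum over $\mathbf z$ at a point of $\Sigma$. Here, the inner product is that of $\mathbb R^{2n}$. By the area formula,
$$\int_{\mathbb R^p}\max_{\mathbf z}\big(\phi\,e^{-\langle\boldsymbol\theta,\mathbf z\rangle}\big)\,d\mathbf y\le\int_\Sigma\phi\,e^{-\langle\boldsymbol\theta,\mathbf z\rangle}d\mathrm{vol}_{\mathbf y}.\tag{5}$$

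We next compare $d\mathrm{vol}_{\mathbf y}$ with $d\mathrm{vol}_\Theta$. Take $p$ tangent vectors of $\Sigma$, and collect their $\mathbf z$- and $\mathbf y$-components as the columns of $\dot{\mathbf Z}$ and $\dot{\mathbf Y}$. Let
$$\mathbf E=\begin{bmatrix}\mathbf H_F^{1/2}\dot{\mathbf Z}\\ f'\dot{\mathbf Z}-\dot{\mathbf Y}\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}f'\mathbf H_F^{-1/2}&-\mathbf I_p\end{bmatrix}.$$
Then $\dot{\mathbf Y}=\mathbf{AE}$, and $\mathbf E^*\mathbf E$ is the Hermitian Gram matrix of the images of the tangent vectors under $\Theta$. Also,
$$\det(\mathbf{AA}^*)=\det\big(\mathbf I_p+f'\mathbf H_F^{-1}f'^*\big)=G/\det\mathbf H_F.$$
Lemma 1 therefore gives $d\mathrm{vol}_{\mathbf y}\le(G/\det\mathbf H_F)^{1/2}d\mathrm{vol}_\Theta$.

Consequently, the right side of (5) is at most
$$\begin{aligned}
\int_\Sigma\frac{e^{-(\alpha+\lambda)\|\Theta\|^2+\|\boldsymbol\theta\|\|\mathbf z\|}}{\sqrt{\det\mathbf H_F}}\,d\mathrm{vol}_\Theta
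&\le\Psi_\alpha(F)\,e^{\|\boldsymbol\theta\|^2/(2\lambda)}\int_\Sigma e^{-\lambda\|\Theta\|^2/2}d\mathrm{vol}_\Theta\\
&\le\Psi_\alpha(F)\,e^{\|\boldsymbol\theta\|^2/(2\lambda)}\,2^{4n}(4n)^{3n}(2\pi n)^{n/2}.
\end{aligned}$$
The first inequality follows from (3) and $\|\boldsymbol\theta\|\|\mathbf z\|\le\|\boldsymbol\theta\|^2/(2\lambda)+\lambda\|\Theta\|^2/2$. The second is Lemma 2 with $\ell\le3n$, $b\le4n$ and $p\le n$.

The product of the last three factors is at most $(8n)^{4n}$. Letting $\boldsymbol\theta\to\mathbf 0$ through regular values and applying Fatou's lemma in (5) proves (4). ∎

### C. Moving a cell along complex lines

Warning [13] proved that, over a finite field, a system of total degree $n$ has the same number of solutions, modulo the characteristic, on any two parallel affine subspaces of dimension $n$. The following proposition plays this role for volumes. Its proof uses the fact that the Jacobian determinant of a family of lines is a polynomial along the lines, as Katz and Rogers [14] do in the context of the Kakeya problem.

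Let $t_j=1+j/n$ for $j=0,\dots,n$. For a map $F$ of the variables $u_0,\dots,u_n$, let $F_{l,j}$ be the map on $\mathbb C^n$ obtained by fixing $u_l=t_j$.

**Proposition 2.** Let $F:\mathbb C^{n+1}\to\mathbb C^m$ be of degree $r$, and let $\mathbf U$ be uniform on $[-\tau,\tau]^{n+1}$, where $0<\tau\le1$. Then
$$\Pr\{\|F(\mathbf U)\|_\infty<1\}\le\Big(\frac{e^{40}r^3}{\tau}\Big)^n\sum_{l=0}^n\sum_{j=0}^n\Psi_1(F_{l,j}).\tag{6}$$

*Proof.* The left side is lower semicontinuous in the coefficients of $F$, by Fatou's lemma, and the right side is continuous. It is thus enough to prove (6) for almost every $F$.

*Lines on which $F$ is constant.* Write
$$F_i(\mathbf u+t\mathbf v)=F_i(\mathbf u)+\sum_{s=1}^rt^sh_{i,s}(\mathbf u,\mathbf v),\qquad i\in[m].$$
For fixed real $\mathbf u$, the $h_{i,s}$ are $rm=n$ homogeneous forms in the $n+1$ variables $\mathbf v$. By (F2), they have a common zero $\mathbf v\ne\mathbf 0$. The map $F$ is constant on the complex line $\mathbf u+\mathbb C\mathbf v$.

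For fixed $\mathbf u$, the linear map from the coefficients of $F$ to those of the forms is onto. By (F2) and Fubini's theorem, almost every $F$ has the property that all the zeros are simple for almost every $\mathbf u$. Fix such an $F$.

Let $\mathcal A_l$ be the set of $\mathbf u\in[-\tau,\tau]^{n+1}$ such that $\|F(\mathbf u)\|_\infty<1$ and there is a simple zero with $v_l=\|\mathbf v\|_\infty=1$. The sets $\mathcal A_0,\dots,\mathcal A_n$ are semialgebraic. Since a zero can be divided by its coordinate of largest modulus, they cover the event in (6) up to a null set.

Fix $l$ and $c\in[-\tau,\tau]$. Let $\Sigma$ be the set of all pairs $(\mathbf u,\mathbf v)$ as in the definition of $\mathcal A_l$ that have $u_l=c$. We drop the fixed coordinates $u_l$ and $v_l$, so that
$$\Sigma\subset\mathbb R^n\times\mathbb C^n=\mathbb R^{3n}.$$
The real and imaginary parts of the $h_{i,s}$ vanish on $\Sigma$. Their gradients with respect to $\mathbf v$ alone are already independent. Hence, $\Sigma$ is $(n,r)$-regular, and the area formula gives
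$$\mathrm{vol}_n(\mathcal A_l\cap\{u_l=c\})\le\int_\Sigma d\mathrm{vol}_{\mathbf u}.\tag{7}$$

*Transport to the hyperplanes $u_l=t_j$.* The line attached to a point of $\Sigma$ meets the hyperplane $u_l=t_j$ at the point whose other coordinates are
$$\mathbf z_j=\mathbf u+(t_j-c)\mathbf v\in\mathbb C^n.$$
Let $\Theta_j=(\mathbf z_j,F_{l,j}(\mathbf z_j))$, which is a map of degree $r$ on $\mathbb R^{3n}$. On $\Sigma$, we have $\|\mathbf z_j\|_\infty\le4$. We also have $\|F_{l,j}(\mathbf z_j)\|_\infty<1$, since $F$ is constant on the line. Therefore, $\|\Theta_j\|^2\le17n$, and (3) yields
$$\big(\det\mathbf H_{F_{l,j}}(\mathbf z_j)\big)^{-1/2}\le e^{34n}e^{-\|\Theta_j\|^2}\,\Psi_1(F_{l,j}).\tag{8}$$

Take $n$ tangent vectors of $\Sigma$, and collect their components in the $n\times n$ matrices $\dot{\mathbf U}$ and $\dot{\mathbf V}$. The function
$$t\mapsto\det\big(\dot{\mathbf U}+(t-c)\dot{\mathbf V}\big)$$
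is a polynomial of degree at most $n$. Its value at $c$ is recovered by Lagrange interpolation from $t_0,\dots,t_n$, with coefficients of modulus at most $3^nn^n/(j!\,(n-j)!)\le(6e)^n$. With $\dot{\mathbf Z}_j=\dot{\mathbf U}+(t_j-c)\dot{\mathbf V}$, we obtain
$$|\det\dot{\mathbf U}|\le(6e)^n\sum_{j=0}^n|\det\dot{\mathbf Z}_j|.\tag{9}$$

The images of the tangent vectors under $\Theta_j$ have Hermitian Gram matrix $\dot{\mathbf Z}_j^*\mathbf H_{F_{l,j}}\dot{\mathbf Z}_j$. By Lemma 1, they span a volume of at least $|\det\dot{\mathbf Z}_j|(\det\mathbf H_{F_{l,j}})^{1/2}$. Together with (8) and (9), this gives
$$d\mathrm{vol}_{\mathbf u}\le(6e^{35})^n\sum_{j=0}^n\Psi_1(F_{l,j})\,e^{-\|\Theta_j\|^2}d\mathrm{vol}_{\Theta_j}\qquad\text{on }\Sigma.$$

By Lemma 2 with $\ell=3n$ and $b\le4n$, the right side of (7) is at most
$$\big(96\sqrt\pi\,e^{35}r^3\big)^n\sum_{j=0}^n\Psi_1(F_{l,j}).$$
Divide by $(2\tau)^n$, average over $c$, and sum over $l$. Since $48\sqrt\pi<e^5$, we obtain (6). ∎

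We now return to dimension $d$. As in the random self-reduction of polynomials [15], a long step in a random direction hides the starting point.

Let $\mathbf G_0,\dots,\mathbf G_n$ be independent and uniform on $[-d,d]^d$. Independently of them, draw $J$ uniformly from $\{0,\dots,n\}$, and then $\mathbf B$ uniformly from $[-t_Jd-2,\,t_Jd+2]^d$. Define the random affine map
$$\iota(\mathbf z)\triangleq\mathbf B+\sum_{i=1}^nz_i\mathbf G_i,\qquad\mathbf z\in\mathbb C^n.$$
The law of $\iota$ does not depend on the features or on the strategy.

**Proposition 3.** For every $F:\mathbb R^d\to\mathbb R^m$ of degree $r$,
$$\sup_{\mathbf x\in[0,1]^d}\Pr\{\|F(\mathbf x+\mathbf N)\|_\infty<1\}\le(8n)^{22n}\Big(\frac{d^2}{\sigma}\Big)^n\,\mathbb E\,\Psi_1(F\circ\iota).\tag{10}$$

*Proof.* Fix $\mathbf x$. Let $\tau=\sigma/((n+1)d^2)$, let $\mathbf U$ be as in Proposition 2, and let $\mathbf X'$ be uniform on the cube with center $\mathbf x$ and half-width $\sigma(1+1/d)$. These are taken independent of each other and of the $\mathbf G_i$.

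The vector $\mathbf W=\sum_{i=0}^nU_i\mathbf G_i$ satisfies $\|\mathbf W\|_\infty\le\sigma/d$. Given $\mathbf W$, the point $\mathbf X'+\mathbf W$ is therefore uniform on a cube that contains $\mathbf x+[-\sigma,\sigma]^d$ and has at most $e$ times its volume. Thus,
$$\Pr\{\|F(\mathbf x+\mathbf N)\|_\infty<1\}\le e\Pr\{\|F(\mathbf X'+\mathbf W)\|_\infty<1\}.$$

Condition on $\mathbf X'$ and the $\mathbf G_i$, and apply Proposition 2 to $\mathbf u\mapsto F(\mathbf X'+\sum_iu_i\mathbf G_i)$. The term $(l,j)$ in (6) is the value of $\Psi_1$ at the map
$$\mathbf z\mapsto F\Big(\mathbf X'+t_j\mathbf G_l+\sum_{i\ne l}z_i\mathbf G_i\Big).$$

The vector $\mathbf X'+t_j\mathbf G_l$ is independent of the other $\mathbf G_i$. Since $\|\mathbf X'\|_\infty\le2$ and $t_j\geq1$, its density is at most $(1+2/d)^d\le e^2$ times that of $\mathbf B$ given $J=j$. Taking expectations, the probability in (10) is at most
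$$e^3(n+1)^2\Big(\frac{e^{40}r^3(n+1)d^2}{\sigma}\Big)^n\mathbb E\,\Psi_1(F\circ\iota).$$
Finally, $e^3(n+1)^2(e^{40}r^3(n+1))^n\le(8e^{43}n^4)^n\le(8n)^{22n}$. ∎

### D. The leakage bound

**Theorem 1.** Under the PPS, every strategy that makes $m$ queries of degree $r$ in $q$ rounds satisfies
$$\mathcal L\le L(\sigma)\triangleq rm\Big[\ln\frac{d^2}{\sigma}+(4q+22)\ln(8rm)\Big].\tag{11}$$

*Proof.* Consider first a digital strategy. A node at depth $j$ of its tree corresponds to the cell $\mathcal C\subset\mathcal K$ of stored vectors that lead to it. Let
$$\Phi_j(F)\triangleq\mathbb E\,\Psi_{j/q}(F\circ\iota).$$
We attach to each cell at depth $j$ a map $F_{\mathcal C}$ of degree $r$, with $m_1+\dots+m_j$ components, all of which have modulus less than $1$ on $\mathcal C$. The root receives the map with no components, for which $\Phi_0=1$.

Let $\mathcal C$ be at depth $j-1$, and let $f$ be its query. Its children are the cells
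$$\mathcal C_{\mathbf w}=\mathcal C\cap\{\lfloor f\rfloor=\mathbf w\},\qquad\mathbf w\in\mathbb Z^{m_j}.$$
In the open cube $\mathbf w+(0,1)^{m_j}$, choose a point $\mathbf y_{\mathbf w}$ at which $\Phi_j(F_{\mathcal C},f-\mathbf y)$ does not exceed its average over that cube. Set $F_{\mathcal C_{\mathbf w}}=(F_{\mathcal C},f-\mathbf y_{\mathbf w})$. The new components have modulus less than $1$ on $\mathcal C_{\mathbf w}$, and
$$\sum_{\mathbf w}\Phi_j(F_{\mathcal C_{\mathbf w}})\le\int\Phi_j(F_{\mathcal C},f-\mathbf y)\,d\mathbf y\le(8n)^{4n}\,\Phi_{j-1}(F_{\mathcal C}).$$
The last step is Proposition 1 with $\lambda=1/q\ge1/n$, applied to each realization of $\iota$.

It follows that the sum of $\Phi_q(F_{\mathcal C})$ over the leaves is at most $(8n)^{4qn}$. By Proposition 3,
$$\sum_{\text{leaves }\mathcal C}\ \sup_{\mathbf x\in[0,1]^d}\Pr\{\mathbf x+\mathbf N\in\mathcal C\}\le e^{L(\sigma)}.$$
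The output $\chi:\mathcal K\to[M]$ of a digital strategy is constant on the leaves. Hence, for any $\mathbf x_1,\dots,\mathbf x_M\in[0,1]^d$,
$$\sum_{a=1}^M\Pr\{\chi(\mathbf x_a+\mathbf N)=a\}\le e^{L(\sigma)}.\tag{12}$$

Now take an arbitrary strategy, together with points and a partition as in (1). Let $\chi$ be the index of the part that contains the transcript, and let $\mu$ be the average of the laws of $\mathbf x_a+\mathbf N$. By Lemma 3, inequality (12) holds for this $\chi$ up to an additive error $M\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

**Remark 1.** The noise does not hide the features by itself, since $\mathbf X+\mathbf N$ gives each of them to within $\sigma$. If the logits of the deployed model are $\gamma$-Lipschitz with respect to $\|\cdot\|_\infty$, the PPS changes each confidence score by a factor of at most $e^{2\gamma\sigma}$. For $\gamma$ polynomial in $d$, this distortion can be made polynomially small while $\ln(1/\sigma)=O(\ln d)$.

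**Remark 2.** The bound concerns the record as a whole. This is unavoidable, as the adversary may ask for $m$ chosen features directly. The constants have not been optimized. If every output is rounded to $b$ bits, the trivial bound $mb\ln2$ also applies and may be smaller, whereas (11) holds at every precision.

## VI. Guarantees against reconstruction

Let $\mathbf K$ denote the covariance matrix of $\mathbf X$. The best estimate that ignores the transcript has $\mathrm{MSE}=\mathrm{Tr}(\mathbf K)/d$.

### A. With the PPS

**Corollary 1.** Under the PPS, for every law of $\mathbf X$ on $[0,1]^d$ and every attack, we have $I(\mathbf X;\mathbf T)\le L(\sigma)$. Moreover, for every $\rho\ge0$,
$$\Pr\{\|\mathbf X-\hat{\mathbf X}\|\le\rho\}\le e^{L(\sigma)}\sup_{\mathbf a}\Pr\{\|\mathbf X-\mathbf a\|\le\rho\}.\tag{13}$$
If the features are independent, then
$$\mathrm{MSE}\ge\frac{\mathrm{Tr}(\mathbf K)}d-\frac{L(\sigma)}{2d}.\tag{14}$$

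*Proof.* By (2), the joint law of $(\mathbf X,\mathbf T)$ is at most $e^{L(\sigma)}$ times the product of the law of $\mathbf X$ and $Q$. This gives (13), and also $I(\mathbf X;\mathbf T)\le\mathbb E\,D(P_{\mathbf X}\|Q)\le L(\sigma)$.

The optimal estimate is the conditional mean, so that
$$d\cdot\mathrm{MSE}\ge\mathrm{Tr}(\mathbf K)-\sum_i\mathrm{Var}(\mathbb E[X_i\mid\mathbf T]).$$
Since $X_i\in[0,1]$, Pinsker's inequality gives $\mathrm{Var}(\mathbb E[X_i\mid\mathbf T])\le\frac12I(X_i;\mathbf T)$. For independent features, $\sum_iI(X_i;\mathbf T)\le I(\mathbf X;\mathbf T)$, which proves (14). ∎

### B. Without any noise

For $\beta\ge1$, call $\mathbf X$ *$\beta$-smooth* if $d_{\rm TV}(\mathbf X,\mathbf X+\mathbf w)\le\beta\|\mathbf w\|_\infty$ for all $\mathbf w$. For example, the uniform law on $[0,1]^d$ is $d$-smooth.

**Corollary 2.** Suppose that the queries are evaluated at $\mathbf X$ itself. Every attack satisfies the following.

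(a) If $\mathbf X$ is $\beta$-smooth, then for all $\rho\ge0$ and $0<\sigma\le\frac12$,
$$\Pr\{\|\mathbf X-\hat{\mathbf X}\|\le\rho\}\le e^{L(\sigma)}\sup_{\mathbf a}\Pr\{\|\mathbf X-\mathbf a\|\le\rho+\sigma\sqrt d\}+\beta\sigma.$$

(b) If, in addition, the features are independent, then
$$\mathrm{MSE}\ge\frac{\mathrm{Tr}(\mathbf K)}d-\frac{L(1/(3\beta d))+2}{2d}.$$

(c) In the worst case, with the expectation taken over the adversary's coins,
$$\sup_{\mathbf x\in[0,1]^d}\frac1d\,\mathbb E\|\mathbf x-\hat{\mathbf X}\|^2\ge\frac14-\frac{L(1/(6d^3))+3}{2d}.\tag{15}$$

*Proof.* Fix the coins, and let $\xi(\mathbf x)$ be the output of the attack when the stored vector is $\mathbf x$. Smoothness gives $d_{\rm TV}(\mathbf X,\mathbf X+\mathbf N)\le\beta\sigma$.

For (a), replace $\mathbf X$ by $\mathbf X+\mathbf N$ at a cost of $\beta\sigma$. The event $\|\mathbf X+\mathbf N-\xi(\mathbf X+\mathbf N)\|\le\rho$ implies $\|\mathbf X-\xi(\mathbf X+\mathbf N)\|\le\rho+\sigma\sqrt d$, and (13) applies.

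For (b), we may clamp $\xi$ to $[0,1]^d$. Let $g(\mathbf x)=\frac1d\sum_i\min\{1,(x_i-\xi_i(\mathbf x))^2\}$. Since $0\le g\le1$ and $\min\{1,t^2\}$ is $2$-Lipschitz,
$$\mathrm{MSE}=\mathbb E\,g(\mathbf X)\ge\mathbb E\,g(\mathbf X+\mathbf N)-\beta\sigma\ge\frac1d\mathbb E\|\mathbf X-\xi(\mathbf X+\mathbf N)\|^2-(\beta+2)\sigma.$$
Take $\sigma=1/(3\beta d)$ and apply (14).

For (c), let the features be independent and uniform on $[0,\frac1{2d}]\cup[1-\frac1{2d},1]$. This law is $2d^2$-smooth, and $\mathrm{Tr}(\mathbf K)\ge\frac d4-\frac12$. Apply (b) and average over the coins. ∎

**Remark 3.** The blind estimate $\frac12\mathbf 1$ has worst-case MSE $\frac14$. By (15), improving on it by a fixed constant requires $qm=\Omega(d/(r\ln d))$. Since $q\le m$, even a fully adaptive, randomized attack needs
$$m=\Omega\Big(\sqrt{\frac{d}{r\ln d}}\Big)$$
queries. Hence, the exponential advantage of adaptivity found in [10] does not occur for measurements of bounded degree.

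**Remark 4.** A posterior law is supported on the feasible set of its transcript, so its total variance is at most the squared Chebyshev radius of that set. The proof of (c) therefore shows that every strategy with $qrm\ln d=o(d)$ leaves a feasible set of Chebyshev radius $(1-o(1))\sqrt d/2$. This is asymptotically the radius of the whole cube.

## VII. Matching attacks

The following attack flattens the noise by a majority polynomial and then packs bits into digits. The packing is in the spirit of Kupka's counterexample to Sard's theorem in infinite dimension; see [9].

**Theorem 2.** There is an absolute constant $d_0$ such that, if $d\ge d_0$ and $rm\ln(d/\sigma)\le\sqrt d/4$, some one-round strategy with $m$ queries of degree $r$ has
$$\mathcal L\ge\frac{rm}2\ln\frac{d^{1/8}}\sigma-\ln2.$$

*Proof.* Let $s=\lceil r/2\rceil$ and
$$h(t)=\sum_{j=s}^{2s-1}\binom{2s-1}jt^j(1-t)^{2s-1-j}.$$
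This polynomial has degree at most $r$ and satisfies $h(1-t)=1-h(t)$. Its binomial coefficients sum to $4^{s-1}$. Hence, for $a\in\{0,1\}$ and $|t-a|\le\delta\le1$,
$$|h(t)-a|\le4^{s-1}\,2^{s-1}\delta^s=\tfrac18(8\delta)^s.\tag{16}$$

Set $\delta=\sigma d^{-1/8}/8$ and $b=\lceil\frac r2\log_2\frac1{8\delta}\rceil$. The hypothesis gives $mb\le\sqrt d/2$. We can thus choose $mb$ disjoint blocks of $\lceil\sqrt d\rceil$ features, indexed by $(i,j)\in[m]\times[b]$. Let $S_{ij}$ be the average of the stored values in block $(i,j)$, and query
$$f_i=\sum_{j=1}^b2^{j-1}h(S_{ij}),\qquad i\in[m].$$

Consider the $2^{mb}$ feature vectors that are equal to a bit $a_{ij}$ throughout each block, and to zero elsewhere. By Hoeffding's inequality, $|S_{ij}-a_{ij}|\le\delta$ holds for all the blocks, except with probability at most $\sqrt d\exp(-d^{1/4}/128)$. This is at most $\frac12$ for $d\ge d_0$.

When these inequalities hold, (16) gives
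$$\Big|f_i-\sum_j2^{j-1}a_{ij}\Big|\le\tfrac18\,2^b(8\delta)^s\le\tfrac14.$$
Rounding the answers then recovers all the bits. By (1), $e^{\mathcal L}\ge2^{mb-1}$. ∎

In the range of Theorem 2, the largest possible leakage is therefore
$$\Theta\big(rm\ln(d/\sigma)\big)\qquad\text{whenever}\qquad q\ln(8rm)=O(\ln(d/\sigma)).$$
This includes every bounded number of rounds.

A network of bounded depth with a fixed polynomial activation has bounded degree, so Theorem 1 applies whatever its width. No other continuous activation admits such a guarantee.

**Proposition 4.** Let $\sigma<\frac12$, and let $\psi:\mathbb R\to\mathbb R$ be continuous and not a polynomial. There is a network with one hidden layer, activation $\psi$ and a single output, whose value at $\mathbf x+\mathbf N$ determines $\mathbf x$ for every $\mathbf x\in\{0,1\}^d$.

*Proof.* The cubes $\mathbf x+[-\sigma,\sigma]^d$, $\mathbf x\in\{0,1\}^d$, are disjoint. As in [10, Remark 5], take a continuous function that equals a different integer on each of them. By [16], the span of the functions $\psi(\mathbf w^T\mathbf x+c)$ is uniformly dense in the continuous functions on $\mathcal K$. Approximate the chosen function to within $\frac13$, and round the output. ∎

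## VIII. Conclusions

The leakage of the prediction phase of VFL has been bounded for all polynomial models and all attacks, including those that choose the model adaptively and read its outputs with infinite precision. A polynomially small one-time perturbation limits the leakage to $O(qrm\ln d)$ nats, for $rm\le d$ and for arbitrary features. For smoothly distributed features, the reconstruction guarantees hold without any perturbation.

One gap remains. For fully adaptive strategies and polynomially small noise, the upper bound is quadratic in $m$, while the attack of Theorem 2 is linear in $m$. The factor $q$ enters only through the repeated use of Proposition 1. It is open whether many rounds really help the adversary, or whether $O(rm\ln(d/\sigma))$ holds for every $q$.

## References

[1] B. Rassouli, M. Varasteh and D. Gündüz, "Privacy against inference attacks in vertical federated learning," arXiv:2207.11788, 2022.

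[2] X. Luo, Y. Wu, X. Xiao and B. C. Ooi, "Feature inference attack on model predictions in vertical federated learning," *Proc. IEEE ICDE*, 2021.

[3] X. Jiang, X. Zhou and J. Grossklags, "Comprehensive analysis of privacy leakage in vertical federated learning during prediction," *Proc. Privacy Enhancing Technologies*, 2022.

[4] R. Gilad-Bachrach et al., "CryptoNets: Applying neural networks to encrypted data with high throughput and accuracy," *Proc. ICML*, 2016.

[5] K. Maeng, C. Guo, S. Kariyappa and G. E. Suh, "Bounding the invertibility of privacy-preserving instance encoding using Fisher information," arXiv:2305.04146, 2023.

[6] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] E. Kosov and A. Zhukova, "Nondegeneracy and regularity of polynomial pushforwards," arXiv:2608.01516, 2026.

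[8] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[9] A. Lerario, L. Rizzi and D. Tiberio, "Sard properties for polynomial maps in infinite dimension," arXiv:2407.02296, 2024.

[10] D. Krieg, E. Novak and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv:2412.06468.

[11] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] I. R. Shafarevich, *Basic Algebraic Geometry 1*, Springer; W. Fulton, *Intersection Theory*, Springer.

[13] E. Warning, "Bemerkung zur vorstehenden Arbeit von Herrn Chevalley," *Abh. Math. Sem. Univ. Hamburg*, vol. 11, 1935.

[14] N. H. Katz and K. M. Rogers, "On the polynomial Wolff axioms," *Geom. Funct. Anal.*, vol. 28, 2018.

[15] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," *Proc. STACS*, 1990.

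[16] M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.
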